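# Reconciling a Perceptron: How Many Real or Complex Factors Does a Multi-View Machine Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

On $d$ binary features, a multi-view machine (MVM) with one feature per view uses the same $2^d$ monomials as a sigmoid network. The two models differ only in how they generate the coefficients. This paper determines, up to powers of $\log(1/\epsilon)$, how many factors an MVM needs to approximate every perceptron with mean squared error $\epsilon$ under the uniform distribution. For $d\ge2\log_2(1/\epsilon)$, the answer is $1/\epsilon$ with complex variables and $\min(\sqrt d,1/\epsilon)/\epsilon$ with real variables. The same bounds hold for networks with one hidden layer of any width, arbitrary inner weights, and output weights of total size at most one. The real upper bound places many oscillating factors on one real analytic curve. The matching lower bound comes from a robust version of the substitution method.

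## 1 Introduction

A learning model on $d$ binary features is a mapping from the cube to the label space, and is therefore a multilinear polynomial. Zhang, Cui and Gouza [15] write such a model as an inner product $\psi(\mathbf w)^\top\kappa(\mathbf x)$. Their *feature kernel function* $\kappa$ lists the monomials, and their *variable reconciling function* $\psi$ computes the coefficients from the trainable variables. They attribute the weakness of the classic models to missing high-order interactions.

However, two of their models can have the same kernel. The sigmoid network uses all $2^d$ monomials, and so does the multi-view machine [3] when each feature is a view. Any difference between them must then come from the reconciling function. This raises a question: *how many factors does an MVM need to imitate a perceptron?*

Exact imitation can take exponentially many factors. We will show that approximate imitation takes a number of factors bounded independently of the dimension and of the weights. We determine this number up to logarithmic factors, and find that it depends on whether the variables are real or complex. The price of real variables is a factor of about $\sqrt d$, until it levels off at $d\approx\epsilon^{-2}$.

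## 2 Factorized Model Representation

After an affine change of each feature, we take $x$ uniform on $\{-1,1\}^d$. We write $\|f\|^2=\mathbb E|f(x)|^2$ for functions and $|v|$ for the Euclidean norm of a vector. The letters $c,C$ denote positive absolute constants that may change between occurrences.

A *factor* over $\mathbb F\in\{\mathbb R,\mathbb C\}$ is a function $\prod_{i=1}^d(a_i+b_ix_i)$ with $a_i,b_i\in\mathbb F$. An MVM with $r$ factors is a sum
$$f(x)=\sum_{j=1}^r\prod_{i=1}^d(a_{ij}+b_{ij}x_i).$$
It has $2dr$ variables, and its coefficients form a tensor of CP rank at most $r$.

The function $e^{v\cdot x}$ is a factor for every $v\in\mathbb C^d$, and a real factor when $v$ is real. For real $v$, we call $e^{\mathrm iv\cdot x}$ a *phase*. Adding an element of $\pi\mathbb Z^d$ to $v$ changes the phase only by a constant sign.

The target models are the networks
$$g(x)=\sum_j u_j\,\sigma(w_j\cdot x+t_j),\qquad \sum_j|u_j|\le1,\qquad \sigma(z)=\frac1{1+e^{-z}}. \tag{1}$$
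The width and the variables $w_j,t_j$ are unrestricted. A *perceptron* is a single neuron $\sigma(w\cdot x+t)$. A *halfspace* is a function $\operatorname{sign}(w\cdot x-t)$ whose argument never vanishes on the cube.

To see the cost of exact representation, take a perceptron with $w_i=2^i$ and split the features into two halves. Its values $\sigma(a+b)=e^a/(e^a+e^{-b})$ form a rescaled Cauchy matrix of rank $2^{\lfloor d/2\rfloor}$. Each factor gives a matrix of rank at most one.

### 2.1 Approximation Error Analysis

Let $R_{\mathbb F}(d,\epsilon)$ be the least $r$ such that every network (1) has an MVM $f$ over $\mathbb F$ with $r$ factors and loss $\|f-g\|^2\le\epsilon$. Put $\lambda=\log_2(1/\epsilon)$. The notation $\widetilde O$ hides constants and powers of $\lambda$ only.

**Theorem 1.** *There are absolute constants $c,C,\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and $d\ge2\lambda$,*
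$$\frac c\epsilon\le R_{\mathbb C}(d,\epsilon)\le\frac{\lambda^C}\epsilon,$$
$$\frac c{\lambda^{3/2}}\cdot\frac{\min(\sqrt d,1/\epsilon)}\epsilon\le R_{\mathbb R}(d,\epsilon)\le\lambda^C\cdot\frac{\min(\sqrt d,1/\epsilon)}\epsilon .$$
*If $d\ge\epsilon^{-2}$, then also $R_{\mathbb R}(d,\epsilon)\ge c/\epsilon^2$. All the lower bounds already hold for single perceptrons.*

The variables of the MVM may have any magnitude. We have not optimized the powers of $\lambda$.

For comparison, the noise sensitivity bound of Peres [11] gives approximating polynomials of degree $O(\epsilon^{-2})$, as in [10]. These have up to $d^{O(1/\epsilon^2)}$ coefficients.

Expanding a halfspace in phases is a standard device, used for example by Gopalan, Kane and Meka [7]. Correlations between halfspaces and phases also appear in the recent work [16]. Combining this expansion with the low-weight approximators of De, Diakonikolas, Feldman and Servedio [5] and Maurey's sampling argument [1, 12] gives $\operatorname{polylog}(d/\epsilon)/\epsilon$ complex factors. By interpolation, the real part of a complex factor is a sum of $d+1$ real factors. This gives $d\operatorname{polylog}(d/\epsilon)/\epsilon$ real factors, which is the closest earlier bound we know.

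The complex case of Theorem 1 thus only removes a logarithmic dependence on $d$. The main contribution is the real case, in both directions. Gaps between real and complex rank are known for exact decompositions: $\operatorname{Re}(s+\mathrm it)^d$ has complex Waring rank $2$ and real Waring rank $d$ [4]. Our lower bound needs a method that tolerates error and still distinguishes the two fields. Arguments by matrix rank cannot do this, since they apply equally to complex machines.

## 3 Multi-View Machine Approximation Analysis

This section proves the upper bounds, first for halfspaces and then for networks. All lemmas are proved in the Appendix.

Fix $0<\epsilon\le1/2$ and a halfspace $h=\operatorname{sign}Z$, where $Z=w\cdot x-t$. Since $Z$ never vanishes, we can rescale $(w,t)$ so that
$$\mathbb E\,\frac1{1+Z^2}=\epsilon. \tag{2}$$

### 3.1 Complex Model Approximation Error Analysis

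**Theorem 2.** *Some complex MVM with $\widetilde O(1/\epsilon)$ factors approximates $h$ with loss $O(\epsilon)$.*

The proof uses two lemmas. Define
$$\nu(\theta)=\operatorname{dist}(\theta w,\pi\mathbb Z^d).$$
This function is continuous, even and subadditive. Given $\beta\ge1$, call a set of reals *separated* if $\nu(\theta-\theta')>\beta$ for any two distinct members. Let $P(T)$ be the largest size of a separated subset of $[0,T]$. Then $P$ is nondecreasing and subadditive, and $P(T)=1$ for small $T$.

The first lemma follows the level-set method of Halász [8].

**Lemma 1.** *For a suitable $\beta=O(\sqrt\lambda)$, there is an integer $L=O(1/\epsilon)$ with $P(1)\le L$. With*
$$n=\lceil\min(2\sqrt d,\,2\beta L)\rceil,$$
*we have $\nu\le n$ on $[-1,1]$. Moreover, for every $T>0$,*
$$\sum_i\min(1,T^2w_i^2)\le C\max_{[0,T]}\nu^2. \tag{3}$$

We keep these values of $\beta,L,n$ from now on. The second lemma says that few scales of $Z$ matter, however widely the weights are spread.

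**Lemma 2.** *There are a continuous function $\omega:[0,1]\to[0,1]$ and a set $\mathcal T\subset(0,1]$ of size $O(\lambda^3)$ such that*
$$\Big\|h-\sum_{T\in\mathcal T}\chi_T\Big\|^2=O(\epsilon),\qquad\text{where}\quad \chi_T=\frac1T\int_0^T\omega(\theta/T)\sin(\theta Z)\,d\theta .$$

**Proof of Theorem 2.** Put $N=\lceil\lambda^6/\epsilon\rceil$. By Lemma 2 and the triangle inequality, it suffices to approximate each $\chi_T$ with loss $O(1/N)$. Average the integrand over $N$ independent uniform samples from $[0,T]$. The expected loss is at most $1/N$, and each sine is a sum of two complex factors. ∎

### 3.2 Real Model Approximation Error Analysis

**Theorem 3.** *Some real MVM with $\widetilde O(\min(\sqrt d,1/\epsilon)/\epsilon)$ factors approximates $h$ with loss $O(\epsilon)$.*

We will convert the sampled phases into real factors in batches of $n$, at a cost of $\widetilde O(n^2)$ per batch. The next two lemmas show that, modulo $\pi\mathbb Z^d$, the vectors $\theta w$ lie near a few straight segments. Lemma 3 uses a near-period of $w$, in the spirit of the least common denominator of [13]. Lemma 4 adds Ruzsa's covering argument [14].

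**Lemma 3.** *Suppose that $P(2T)\le\ell$ for an integer $\ell$. There are $u\in\mathbb R^d$ with $|u|\le C\beta\ell$ and a measurable $\alpha:[0,T)\to[0,1)$ such that*
$$\operatorname{dist}(\theta w-\alpha(\theta)u,\ \pi\mathbb Z^d)\le C\beta\sqrt\ell\qquad(0\le\theta<T),$$
*and $\operatorname{meas}\alpha^{-1}(I)\le2T\operatorname{meas}I$ for every interval $I$.*

**Lemma 4.** *Let $0<T\le1$. There are a partition of $[0,T)$ into at most $1+2L/n$ sets $\Theta_s$ of positive measure, real vectors with $|v_s|\le n$ and $|u|\le C\beta n$, and a measurable $\alpha:[0,T)\to[0,1)$ such that*
$$\operatorname{dist}(\theta w-v_s-\alpha(\theta)u,\ \pi\mathbb Z^d)\le C\beta\sqrt n\qquad(\theta\in\Theta_s),$$
*and $\operatorname{meas}(\Theta_s\cap\alpha^{-1}(I))\le6\operatorname{meas}\Theta_s\cdot\operatorname{meas}I$ for every interval $I$.*

The last lemma says that phases near one segment can share their real factors.

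**Lemma 5.** *Let $n\ge2$ be an integer, $\Lambda\ge1$ and $0<\eta<1$. Let $u,v,\varphi_0,\dots,\varphi_{n-1}\in\mathbb R^d$ satisfy $|u|,|v|\le\Lambda n$ and $|\varphi_j|\le\Lambda\sqrt n$. There are*
$$O\big(\Lambda^2n^2\log^4n+n\log n\log(1/\eta)\big)$$
*real factors whose complex span is within distance $\eta$ of each phase $\exp\big(\mathrm i(v+\frac jnu+\varphi_j)\cdot x\big)$.*

**Proof of Theorem 3.** Again it suffices to approximate each $\chi_T$ with loss $O(1/N)$, where $N=\lceil\lambda^6/\epsilon\rceil$. Apply Lemma 4 and divide each $\Theta_s$ into cells
$$\Theta_{s,j}=\Theta_s\cap\alpha^{-1}\big([j/n,(j+1)/n)\big),\qquad 0\le j<n.$$
Let $\mu_s$ and $\mu_{s,j}$ be the measures of $\Theta_s$ and $\Theta_{s,j}$, divided by $T$. Then $\sum_s\mu_s=1$ and $\mu_{s,j}\le6\mu_s/n$.

A *batch* for $s$ consists of one independent uniform sample $\theta_j$ from each cell of positive measure. The function
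$$\sum_j\mu_{s,j}\,\omega(\theta_j/T)\sin(\theta_jZ)$$
is an unbiased estimate of the contribution of $\Theta_s$ to $\chi_T$. Its variance is at most $\sum_j\mu_{s,j}^2\le6\mu_s^2/n$.

Average $\lceil N\mu_s/n\rceil$ independent batches for each $s$, and sum over $s$. The expected loss is at most $\sum_s6\mu_s/N=6/N$. Fix an outcome with at most this loss. It has at most $1+(N+2L)/n$ batches, and the coefficients of its sines have total absolute value at most one.

Within a batch,
$$\theta_jw\equiv v_s+\tfrac jnu+\varphi_j\pmod{\pi\mathbb Z^d},\qquad|\varphi_j|\le C\beta\sqrt n.$$
Apply Lemma 5 with $\Lambda=C\beta$ and $\eta=N^{-1/2}$. It gives $\widetilde O(n^2)$ real factors. Since $\sin(\theta_jZ)=\operatorname{Im}(e^{-\mathrm i\theta_jt}e^{\mathrm i\theta_jw\cdot x})$, each sine of the batch is within $\eta$ of their real span.

Replacing all the sines moves the estimate by at most $\eta$. The total number of factors is $\widetilde O(n(n+N+L))=\widetilde O(n/\epsilon)$. Finally, $n=\widetilde O(\min(\sqrt d,1/\epsilon))$. ∎

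### 3.3 Neural Network with a Hidden Layer Approximation

Approximating each neuron separately would be too expensive. We use multilevel sampling [9] instead.

**Proof of the upper bounds in Theorem 1.** For a logistic random variable $\tau$, we have $\sigma(z)=\frac12+\frac12\mathbb E\operatorname{sign}(z-\tau)$. Halfspaces include the constants $\pm1$ and are closed under negation. Hence every network (1) is the expectation of a random halfspace $h$.

Let $J=\lceil\log_2(7/\epsilon)\rceil$. Put $D=1$ in the complex case and $D=\min(\sqrt d,2^J)$ in the real case. By Theorems 2 and 3, for $1\le j\le J$ each halfspace $h$ has an approximation $h_j$ with loss at most $2^{-j}$ and at most $J^C2^jD$ factors. Set $h_0=0$. Then $\|h_j-h_{j-1}\|^2\le6\cdot2^{-j}$.

Estimate $\mathbb E(h_j-h_{j-1})$ from $J2^{J-j}$ independent samples, and add the estimates over $j$. The total variance is at most $6\cdot2^{-J}$, and the squared bias is at most $2^{-J}$. Some outcome therefore has loss at most $\epsilon$. It uses $J^{O(1)}2^JD$ factors. ∎

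## 4 Analysis of Complex Model Advantages

The hard perceptrons compare a sum of binary numbers with a threshold. In this section, let $N=2^b\ge2$. Divide $mb$ features into $m$ blocks of $b$ bits, and let $Y_l\in\{0,\dots,N-1\}$ be the number encoded by block $l$. Put $Y=\sum_lY_l$. Additional features cannot help an MVM, because fixing them leaves an MVM with no more factors.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $m\ge C\log N$ be odd, and let*
$$r\le\max\Big(\frac m{300},\ \frac{cNm}{\log(Nm)}\Big).$$
*Then every real MVM with $r$ factors has loss at least $1/(2304N\sqrt m)$ against the halfspace $h=\operatorname{sign}(Y-m(N-1)/2)$.*

The proof rests on the following lemma. Put $e_\theta=e^{\mathrm i\theta Y}$ and $I=[\pi/4,3\pi/4]$.

**Lemma 6.** *Under the hypotheses of Theorem 4, let $V$ be the complex span of $r$ real factors, and let $\Pi_V$ be the orthogonal projection onto $V$. There is $\Theta\subseteq I$ with $\operatorname{meas}\Theta\ge\frac{11}{12}\operatorname{meas}I$ such that*
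$$\|\Pi_Ve_\theta\|^2\le2e^{-(m-1)/60}\qquad(\theta\in\Theta).$$

The substitution method [2] eliminates the terms of a decomposition by applying linear maps to groups of variables. To prove Lemma 6, we use orthogonal projections as these maps and choose them adaptively. This keeps track of the norm that is lost.

**Proof of Theorem 4.** The threshold $t=m(N-1)/2$ is a half-integer. The law of $Y$ is symmetric about $t$ and unimodal, so the numbers $p_k=\Pr(Y=t+k+\frac12)$ are nonincreasing for $k\ge0$. Since $\operatorname{Var}Y\le mN^2/12$, Chebyshev's inequality gives $p_0\ge1/(4N\sqrt m)$.

For $\theta\in I$, summation by parts gives
$$|\langle h,e_\theta\rangle|=2\Big|\sum_{k\ge0}p_k\sin\big((k+\tfrac12)\theta\big)\Big|=\frac{W(\theta)}{\sin(\theta/2)}\ge W(\theta),$$
where
$$W(\theta)=\sum_{k\ge1}(p_{k-1}-p_k)(1-\cos k\theta).$$
We have $0\le W\le2p_0$. For every $k\ge1$, the mean of $\cos k\theta$ over $I$ is at most $2/\pi$. Hence the mean of $W$ over $I$ is at least $p_0/3$. For the set $\Theta$ of Lemma 6, it follows that $\int_\Theta W\ge\frac{p_0}6\operatorname{meas}I$.

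Let $g=h-\Pi_Vh$. If $C$ is large, Lemma 6 gives $|\langle\Pi_Vh,e_\theta\rangle|\le p_0/12$ on $\Theta$. Thus $\int_\Theta|\langle g,e_\theta\rangle|\,d\theta\ge\frac{p_0}{12}\operatorname{meas}I$. Cauchy–Schwarz and Parseval now give
$$\frac\pi2\cdot\frac{p_0^2}{144}\le\int_0^{2\pi}|\langle g,e_\theta\rangle|^2\,d\theta=2\pi\sum_y\big|\mathbb E[g\,\mathbf 1_{Y=y}]\big|^2\le2\pi p_0\|g\|^2 .$$
Therefore $\|g\|^2\ge p_0/576$. ∎

**Proof of the lower bounds in Theorem 1.** Suppose that $r$ factors approximate every perceptron with loss at most $\epsilon$. For small $\epsilon$ this forces $r\ge1$. If $h$ is a halfspace, then $(1+h)/2$ is a limit of perceptrons. Hence $r+1$ factors approximate $h$ with loss at most $\epsilon'=8\epsilon$.

*Either field.* Take $h=\operatorname{sign}(Y_1-Y_2+\frac12)$. Its $N\times N$ matrix of values is $H=\sum_{k<N}S^k$, where $S$ is the signed cyclic shift with $S^N=-\mathrm{Id}$. Since $(\mathrm{Id}-S)H=2\,\mathrm{Id}$, all singular values of $H$ are at least one. The loss with $r+1$ factors is therefore at least $(N-r-1)/N^2$.

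Let $N$ be the largest power of two below $1/(2\epsilon')$. This uses at most $2\lambda\le d$ features and gives $r\ge c/\epsilon$.

*Real variables.* Put $c_0=1/2304$. Let $m$ be the largest odd integer not exceeding
$$\min\big(d/\lambda,\ (c_0/4\epsilon')^2\big),$$
and let $N$ be the largest power of two below $c_0/(\epsilon'\sqrt m)$. Then $N\ge2$, $b\le\lambda$ and $mb\le d$. If $m\ge C\lambda$, Theorem 4 gives
$$r+1>\frac{cNm}{\log(Nm)}\ge\frac{c\sqrt m}{\epsilon\lambda}\ge\frac{c\min(\sqrt d,1/\epsilon)}{\epsilon\lambda^{3/2}}.$$
If $m<C\lambda$, then $\min(\sqrt d,1/\epsilon)=O(\lambda)$, and the bound $r\ge c/\epsilon$ suffices.

Finally, if $d\ge\epsilon^{-2}$, take $N=2$ and the largest odd $m\le(c_0/4\epsilon')^2$. Theorem 4 gives $r+1>m/300$, so $r\ge c/\epsilon^2$. ∎

## 5 Appendix

**Proof of Lemma 1.** Let $Q=\sup_a\Pr(a\le Z\le a+1)$. Dividing the line into unit intervals in (2) gives
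$$Q\ge\epsilon/5. \tag{4}$$
Esseen's inequality [6] states that $Q\le C\int_{-1}^1|\mathbb Ee^{\mathrm i\theta Z}|\,d\theta$. Also,
$$|\mathbb Ee^{\mathrm i\theta Z}|=\prod_i|\cos\theta w_i|\le e^{-\nu(\theta)^2/2}.$$
Take $\beta=C\sqrt\lambda$ with $C$ large. Then $\Omega=\{\theta\in[0,1]:\nu(\theta)\le\beta/2\}$ has measure at least $c\epsilon$. The translates of $\Omega$ by the members of a separated subset of $[0,1]$ are disjoint and lie in $[0,2]$. Hence $P(1)\le L$ for an integer $L=O(1/\epsilon)$.

If $\nu$ reached $2\beta L$ on $[0,1]$, then points with $\nu=0,2\beta,\dots,2\beta L$ would form a separated set of size $L+1$. Together with $\nu\le\frac\pi2\sqrt d$, this proves $\nu\le n$.

Inequality (3) follows by averaging $\nu^2$ over $[0,T]$, since $y^{-1}\int_0^y\operatorname{dist}(s,\pi\mathbb Z)^2\,ds\ge c\min(1,y^2)$ for $y>0$. ∎

**Proof of Lemma 2.** Let
$$S(z)=\frac2\pi\int_0^1(1-\theta)\frac{\sin\theta z}\theta\,d\theta,\qquad\text{so that}\quad S'(z)=\frac2\pi\cdot\frac{1-\cos z}{z^2}.$$
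Then $|S(z)|\le|z|$ and $|S(z)-\operatorname{sign}z|\le\min(1,2/|z|)$. By (2), $\|h-S(Z)\|^2\le5\epsilon$.

Put $\chi(z)=S(z)-S(z/2)$. We have
$$S(z)=\sum_{k\ge0}\chi(2^{-k}z),\qquad|\chi(z)|\le C\min(|z|,1/|z|).$$
Moreover, $\chi(TZ)=\chi_T$ with $\omega(\theta)=\frac2\pi\min(1,(1-\theta)/\theta)$. It remains to discard most values of $k$.

We use a dissociation argument from inverse Littlewood–Offord theory [14]. Choose a maximal set $G$ of indices such that every nontrivial $\{0,\pm1\}$-combination of $(w_i)_{i\in G}$ exceeds one in absolute value. The $2^{|G|}$ signed sums of these weights are more than two apart. Hence $Q\le2^{-|G|}$, and (4) gives $q:=|G|+1=O(\lambda)$.

By maximality, $w_i=a_i\cdot w_G+e_i$ with $a_i\in\{0,\pm1\}^G$ and $|e_i|\le1$. We take $a_i=0$ whenever $|w_i|\le1$. Put $M=1+\sum_i\min(1,w_i^2)$, so that $\log M=O(\lambda)$ by Lemma 1. Then $|e|^2\le M$ and
$$Z=\ell(y)+e\cdot x,\qquad y=\Big(\sum_ix_ia_i,\ 1\Big)\in\mathbb Z^q\cap[-M,M]^q,$$
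where $\ell$ is the linear form with coefficients $(w_G,-t)$.

Choose $y_1,\dots,y_q$ in $\mathbb Z^q\cap[-M,M]^q$ successively, each minimizing $|\ell|$ outside the span of its predecessors. Given $y$, let $j$ be minimal with $y\in\operatorname{span}(y_1,\dots,y_j)$. The greedy choice and Cramer's rule give
$$|\ell(y_j)|\le|\ell(y)|\le q\cdot q!\,M^q\,|\ell(y_j)|.$$
So the logarithms of the nonzero values $|\ell(y)|$ lie in $O(\lambda)$ intervals of length $O(\lambda^2)$.

Call $x$ *good* if $|e\cdot x|\le\sqrt{M/\epsilon}$. This fails with probability at most $\epsilon$. At a good point, either $|Z|\le2\sqrt{M/\epsilon}$, or $|Z|$ is within a factor two of $|\ell(y)|$.

Retain those $k\ge0$ for which $\epsilon|Z(x)|\le2^k\le|Z(x)|/\epsilon$ at some good $x$. There are $O(\lambda^3)$ of them. The discarded terms have total absolute value $O(\epsilon)$ at good points and $O(1)$ everywhere. Let $\mathcal T$ consist of the retained numbers $2^{-k}$. ∎

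**Proof of Lemma 3.** Put $m=\lfloor\sqrt\ell\rfloor+1$. If $\nu<2\beta m$ on $[0,T]$, take $u=0$ and $\alpha(\theta)=\theta/T$.

Otherwise, let $T_1\le T$ be the first point where $\nu=2\beta m$. Choose $a_1,\dots,a_m\in[0,T_1]$ with $\nu(a_l)=2\beta l$. These points are separated.

Obtain $w'$ from $w$ by setting to zero the coordinates with $T_1|w_i|>1$. By (3), there are $O(\beta^2m^2)$ such coordinates, and $T_1|w'|\le C\beta m$. With $T_2=(2\ell/m+1)T_1$, we get
$$T_2|w'|\le C\beta\ell,\qquad\operatorname{dist}(\theta(w-w'),\pi\mathbb Z^d)\le C\beta m\quad\text{for all }\theta. \tag{5}$$
If $T\le T_2$, take $u=Tw'$ and $\alpha(\theta)=\theta/T$.

Suppose now that $T>T_2$. There are more than $\ell$ points $2jT_1+a_l$ with $0\le j\le\lfloor\ell/m\rfloor$, and they lie in $[0,T_2]$. Two of them are not separated, and these two have different values of $j$. Their difference is a number $\tau\in[T_1,T_2]$ with $\nu(\tau)\le\beta$.

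Define $\Delta(\theta)=\min_{0\le b\le\tau}\nu(\theta-b)$. Then
$$|\Delta(\theta)-\Delta(\theta')|\le\nu(\theta-\theta'),\qquad|\Delta(\theta+a)-\Delta(\theta)|\le\beta\quad(0\le a\le\tau).$$
The second inequality follows by reducing $b\pm a$ modulo $\tau$.

We claim that $\Delta(j\tau)\le5\beta m$ for all integers $0\le j\le T/\tau$. This sequence starts at zero and has steps of size at most $\beta$. If the claim failed, there would be indices $j_1,\dots,j_m$ with $\Delta(j_k\tau)\in[(5k-1)\beta,5k\beta]$.

Consider the $m^2$ points $j_k\tau+a_l\in[0,2T]$. Those with the same $k$ are separated, because the $a_l$ are. For different $k$, their values of $\Delta$ differ by at least $2\beta$, so they are separated too. This contradicts $P(2T)\le\ell<m^2$ and proves the claim.

Choose $b_j\in[0,\tau]$ with $\nu(j\tau-b_j)\le5\beta m$. For $\theta=j\tau+\theta'$ with $0\le\theta'<\tau$, let $\alpha(\theta)$ be the fractional part of $(\theta'+b_j)/\tau$. Then $\nu(\theta-\alpha(\theta)\tau)\le5\beta m+\beta$. By (5), the vector $u=\tau w'$ has the required properties.

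Finally, $[0,T)$ meets at most $2T/\tau$ intervals $[j\tau,(j+1)\tau)$. Each contributes measure at most $\tau\operatorname{meas}I$ to $\alpha^{-1}(I)$. ∎

**Proof of Lemma 4.** If $P(T)\le n$, apply Lemma 3 with $\ell=2n$, and use a single set with $v_s=0$.

Otherwise, choose $S=T/2^k$, with $k\ge0$, such that $P(S)>n\ge P(S/2)$. Then $P(6S)\le12n$. Lemma 3, applied to $[0,3S)$ with $\ell=12n$, gives a vector $u$ and a map $\alpha_0$.

Let $E\subseteq[0,S]$ be separated with $|E|>n$. Choose a largest set $\mathcal S\subseteq[0,T]$ for which the sums $s+e$, with $s\in\mathcal S$ and $e\in E$, are distinct and separated. Then $|\mathcal S|\,n\le P(2)\le2L$. For $s\in\mathcal S$, let $v_s$ be a shortest representative of $(s-S)w$ modulo $\pi\mathbb Z^d$. Lemma 1 gives $|v_s|\le n$.

Divide $[0,T)$ into intervals $[a,a+S)$. For each of them, maximality gives $s\in\mathcal S$ and $e,e'\in E$ with $\nu(a+e-s-e')\le\beta$. Assign the whole interval to $\Theta_s$. On it, define
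$$\theta'=\theta-a+S+e'-e\in[0,3S),\qquad\alpha(\theta)=\alpha_0(\theta').$$
Since $\nu(\theta-(s-S)-\theta')\le\beta$, the distance bound follows from Lemma 3. Each interval meets $\alpha^{-1}(I)$ in measure at most $6S\operatorname{meas}I$, which gives the measure bound. Discard the empty sets $\Theta_s$. ∎

**Proof of Lemma 5.** Put $\xi_j=v+\frac jnu+\varphi_j$. We construct an analytic map $\Phi$ into $\mathbb C^d$, with real Taylor coefficients, that takes the values $\mathrm i\xi_j$ on the unit circle. We then expand $e^{\Phi(z)\cdot x}$ at the origin.

*Step 1: following the segment.* Let $K=\lceil\log_2n\rceil$, $\rho=1+1/K$ and
$$B(z)=\frac{\rho^2(1+z^2)}{\rho^4+z^2}.$$
This is a Blaschke product for the disc $|z|\le\rho$, so $|B|\le1$ there. Direct estimates give
$$B(0)^K\ge e^{-2},\qquad B(\mathrm iy)\ge\frac1{1+20/K}\quad(0\le y\le\tfrac12),\qquad|B(\mathrm ie^{\mathrm i\gamma})|\le K|\gamma|.$$
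Also, $B(\mathrm iy)\ge0$ for $0\le y\le1$. Define
$$q(z)=\frac{\int_0^zB(\zeta)^K\,d\zeta}{\int_0^1B(\mathrm iy)^K\,dy},\qquad p(z)=\int_{\mathrm i}^z\Big(1-\frac{B(\zeta)^K}{B(0)^K}\Big)\frac{d\zeta}\zeta .$$
Both functions are analytic and bounded by an absolute constant on $|z|\le\rho$. Both have real Taylor coefficients. For $p$, this holds because the integrand is odd with real coefficients, so its integral from $0$ to $\mathrm i$ is real.

For $0\le\gamma\le1/(2K)$, we have $|B(\mathrm ie^{\mathrm i\gamma})|^K\le1/n$. Since $q(\mathrm i)=\mathrm i$ and $p(\mathrm i)=0$, integration along the circle gives
$$q(\mathrm ie^{\mathrm i\gamma})=\mathrm i+O(\gamma/n),\qquad p(\mathrm ie^{\mathrm i\gamma})=\mathrm i\gamma+O(\gamma/n).$$
Put $\Phi_0=qv+2Kpu$ and $z_j=\mathrm ie^{\mathrm ij/(2Kn)}$. Then $|\Phi_0|\le A:=CK\Lambda n$ on $|z|\le\rho$, and
$$\big|\Phi_0(z_j)-\mathrm i(v+\tfrac jnu)\big|\le C\Lambda. \tag{6}$$

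*Step 2: correcting the values.* The $2n$ nodes $z_j,\bar z_j$ have angular separation at least $1/(2Kn)$. Let $M=20Kn$ and
$$k(z)=\Big(\frac{1+z+\dots+z^{M-1}}M\Big)^2 .$$
For $|\gamma|\le\pi$, we have $|k(e^{\mathrm i\gamma})|\le\min(1,(\pi/M\gamma)^2)$. Note that $2\sum_{l\ge1}(\pi/10l)^2<\frac12$. Hence the matrix $(k(\zeta/\zeta'))$, indexed by the nodes, has unit diagonal and absolute off-diagonal row sums below $\frac12$. For the same reason, $\sum_\zeta|k(z/\zeta)|\le3$ on the unit circle.

There is therefore a unique polynomial of the form $\Phi_1(z)=\sum_\zeta k(z/\zeta)a_\zeta$, with $a_\zeta\in\mathbb C^d$, that takes the value $\mathrm i\xi_j-\Phi_0(z_j)$ at $z_j$ and the conjugate value at $\bar z_j$. By uniqueness, it has real coefficients.

By (6), the prescribed values have norm $O(\Lambda\sqrt n)$. The same bound then holds for each $a_\zeta$, and for $\Phi_1$ on the unit circle. Since $\deg\Phi_1<2M$, the maximum principle gives
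$$|\Phi_1(z)|\le C\Lambda\sqrt n\qquad(|z|\le1+1/M). \tag{7}$$
Set $\Phi=\Phi_0+\Phi_1$, so that $\Phi(z_j)=\mathrm i\xi_j$.

*Step 3: removing the growth.* The scalar function
$$H(z)=\frac14\sum_{i=1}^d\big(\Phi_{0,i}(z)+\Phi_{0,i}(1/z)\big)^2$$
is analytic and bounded by $A^2$ for $1/\rho\le|z|\le\rho$. On the unit circle it equals $|\operatorname{Re}\Phi_0|^2$. Its Laurent coefficients are real and satisfy $H_l=H_{-l}$ and $|H_l|\le A^2\rho^{-|l|}$. Put
$$G(z)=H_0+2\sum_{l\ge1}H_lz^l.$$
Then $\operatorname{Re}G=|\operatorname{Re}\Phi_0|^2$ on the unit circle. For $|z|\le1+1/(2K)$, we have $|G'|\le CK^2A^2$ and $|\Phi_0'|\le2KA$. Moving radially from the unit circle, we obtain
$$|\operatorname{Re}\Phi_0(z)|^2-\operatorname{Re}G(z)\le CK^2A^2/M\le CK^3\Lambda^2n\qquad(|z|=1+1/M). \tag{8}$$

Let $F(z)=\exp(\Phi(z)\cdot x-2G(z))$, regarded as an analytic function of $z$ with values in $L^2$. For real $a$,
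$$\|e^{a\cdot x}\|^2=\prod_i\cosh2a_i\le e^{2|a|^2}.$$
Thus $\log\|F\|\le2|\operatorname{Re}\Phi_0|^2+2|\Phi_1|^2-2\operatorname{Re}G$. By (7) and (8), $\|F(z)\|\le e^E$ on $|z|=1+1/M$, where $E=CK^3\Lambda^2n$.

*Step 4: expanding at the origin.* By Cauchy's estimate, the Taylor polynomial of $F$ of degree $r-1$ has error at most
$$(M+1)\,e^E\,(1+1/M)^{-r}$$
on the unit circle. The $j$th phase equals $e^{2G(z_j)}F(z_j)$, and $|e^{2G(z_j)}|\le e^{C\Lambda^2}$ by (6). Take $r=\lceil CM(E+\log(1/\eta))\rceil$, which is of the size claimed.

Each phase is then within $\eta/2$ of a linear combination of the derivatives of $z\mapsto e^{\Phi(z)\cdot x}$ at $0$, of orders less than $r$. These derivatives are limits, as $\delta\to0$, of finite differences at the real points $0,\delta,\dots,(r-1)\delta$. For small $\delta$, the $r$ real factors $e^{\Phi(l\delta)\cdot x}$, $0\le l<r$, therefore have the required property. ∎

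**Proof of Lemma 6.** Put $m_0=(m-1)/2$, and discard any zero factors.

*Step 1: assigning factors to blocks.* We give each factor $f$ a set $A_f\subseteq\{1,\dots,m_0\}$ such that:

- (a) $\sum_f|A_f|\le Nm_0/192$;
- (b) every set $F\subseteq\{1,\dots,m_0\}$ with $|F|\le m_0/2$ contains $A_f$ for at most $m_0/100$ factors.

If $r\le m/300$, empty sets will do. Otherwise, let $A_f$ consist of $k=\lceil\log_2r\rceil+101$ independent uniform indices. Property (a) holds if the constant $c$ in Theorem 4 is small.

For (b), put $s=\lceil m_0/100\rceil$. A fixed $F$ contains $s$ of the sets with probability at most $(r2^{-k})^s\le2^{-101s}$. A union bound over at most $2^{m_0}$ sets $F$ shows that some assignment satisfies (b).

*Step 2: choosing the frequencies.* For $l\le m_0$, let $V_l$ be the span of the block-$l$ parts of the factors with $l\in A_f$. Let $\Pi_l$ be the orthogonal projection onto $V_l$, acting on the variables of block $l$. Put $q_l(\theta)=\|\Pi_le^{\mathrm i\theta Y_l}\|^2$.

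By Parseval, the mean of $q_l$ over $[0,2\pi]$ is $(\dim V_l)/N$. By (a), the mean of $\sum_lq_l$ over $I$ is at most $m_0/48$. Markov's inequality shows that
$$\Theta=\Big\{\theta\in I:\sum_lq_l(\theta)\le m_0/4\Big\}$$
has the required measure.

*Step 3: a tree of projections.* We build a binary tree in two stages. In the first stage, for each $l\le m_0$, branch on the two projections $\Pi_l$ and $\mathrm{Id}-\Pi_l$. Let $F$ be the set of indices at which $\Pi_l$ is chosen. Every factor with $A_f\not\subseteq F$ is annihilated on this branch. Call the other factors *survivors*.

In the second stage, visit the lowest bits of blocks $m_0+1,\dots,2m_0$ in order, stopping if no survivor remains. At each bit, take the first survivor and let $\Pi$ project onto its affine term in that bit. Branch on $\Pi$ and $\mathrm{Id}-\Pi$. The second choice annihilates this survivor.

To each node, attach the product of the projections on its path. They act on disjoint sets of variables, so the product is an orthogonal projection. The projections at the leaves are mutually orthogonal and sum to the identity.

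Let $\Pi^*$ be the sum over the leaves without survivors. Then $\Pi^*V=0$, and hence
$$\|\Pi_Ve_\theta\|^2\le1-\|\Pi^*e_\theta\|^2. \tag{9}$$

*Step 4: the mass of the other leaves.* Fix $\theta\in\Theta$. Give each leaf a probability equal to the squared norm of its projection of $e_\theta$. The right side of (9) is then the probability that a survivor remains.

Since $e_\theta$ is a product of unit vectors, the first-stage choices are independent, and $l\in F$ with probability $q_l(\theta)$. Hoeffding's inequality gives $\Pr(|F|>m_0/2)\le e^{-m_0/8}$. Outside this event, (b) leaves at most $m_0/100$ survivors.

On a lowest bit, $e_\theta$ has the values $(1,e^{\mathrm i\theta})$. A real affine term of norm one has real values $(a,b)$ with $a^2+b^2=2$. Their squared inner product is
$$\frac{|a+be^{\mathrm i\theta}|^2}4\le\frac{1+|\cos\theta|}2<\frac67 .$$
This is the only place where we use that the factors are real.

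Each second-stage step therefore removes a survivor with conditional probability at least $1/7$. Starting from at most $m_0/100$ survivors, the probability that one remains is at most
$$\Pr\big(\operatorname{Bin}(m_0,1/7)<m_0/100\big)\le e^{-m_0/30}.$$
The right side of (9) is thus at most $e^{-m_0/8}+e^{-m_0/30}\le2e^{-(m-1)/60}$. ∎
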